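\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition*}{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{\textbf{Residual Fisher Width: The Optimal Rate\\ of Strong Gaussian Approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fisher width is the mean supremum of a Gaussian process. It describes a statistical model to the extent that this process can stand in for the empirical process. How closely the two can be coupled is the strong approximation problem of Koml\'os, Major and Tusn\'ady. Optimal rates have been known only for special classes and distributions.

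We introduce residual Fisher width, which measures what is left of a class after smoothing at a given resolution, and prove that it determines the optimal coupling error up to logarithmic factors. The result applies to each class and each distribution separately, and so to partial sums in an arbitrary norm. The upper bound loses only a power of $\log n$. The lower bound also involves the logarithm of the size of the sample space, a dependence that cannot be removed.

For bounded finite classes, the formula becomes a deterministic approximation width. In the worst case over distributions, the coupling error equals the hereditary discrepancy of the class, up to logarithms. In particular, a bounded class with uniform covering numbers $O(\varepsilon^{-v})$, $v\ge2$, has normalized error $n^{-1/v}$, up to logarithms, under every distribution. The previous general rate was $n^{-1/(2+5v)}$, and half-spaces show that the new exponent is sharp.
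\end{abstract}

\section{Introduction}

\subsection{Gaussian Approximation on Statistical Manifolds}

Let $X_1,X_2,\ldots$ be independent samples from a distribution $P$ on $\X$. The space $L^2_0(P)$ of centered square-integrable functions is the tangent space at $P$ to the set of all distributions, and its inner product is the Fisher metric. Let $\mathsf G$ be the centered Gaussian process with this inner product as its covariance. For $F\subset L^2_0(P)$, put
\[
w(F)=\E\sup_{f\in F}|\mathsf G(f)|,
\qquad
\sigma=\sup_{f\in F}\|f\|_2 .
\]
If $s$ is the score of a model with Fisher matrix $G$, the set $T$ is symmetric, and $F=\{\langle v,s\rangle:v\in T\}$, then $w(F)$ is the Fisher width $w_G(T)$ of \citet{Ky2026a}. That paper identifies the Fisher width of a ball with the limit of the normalized generalization gap in exponential families, and asks how far this sharpness extends.

Behind that question lies an older one: at a finite sample size, how Gaussian is an empirical process? The classical measure is the strong approximation error
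\begin{equation}\label{eq:rho}
\rho_n=\rho_n(F,P)=\inf\ \E\max_{j\le n}\ \sup_{f\in F}
\Bigl|\sum_{i\le j}\bigl(f(X_i)-\mathsf G_i(f)\bigr)\Bigr| .
\end{equation}
The infimum runs over all couplings of the sample with a sequence of independent copies of $\mathsf G$. Both sums have scale $\sqrt n$, so the normalized error is $\rho_n/\sqrt n$.

Since $\rho_n$ is nondecreasing and $\rho_{2n}\le2\rho_n$, we take $n\ge2$ to be a power of two throughout. For dyadic $t\in\{1,2,4,\ldots,n\}$, let $\D_t$ be the partition of $\{1,\ldots,n\}$ into intervals of length $t$. We compute $\rho_n$ from the following quantity, which involves no coupling.

\begin{definition*}[Residual Fisher Width]
A \emph{$t$-smoother} is a linear map $K:\operatorname{span}F\to L^2_0(P)$ with
\[
\|Kf\|_2\le\|f\|_2,\qquad \|Kf\|_\infty\le\sqrt t\,\|f\|_2 .
\]
The \emph{residual Fisher width} of $F$ at scale $t$ and horizon $n$ is
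\[
r_t=\inf_K\Bigl\{w\bigl((I-K^*K)F\bigr)
+\frac1{\sqrt t}\,\E\max_{J\in\D_t}\sup_{f\in F}
\Bigl|\sum_{i\in J}(f-Kf)(X_i)\Bigr|\Bigr\},
\]
where $K$ ranges over $t$-smoothers. We write $\Lambda_n=\max_t\sqrt t\,r_t$, with the maximum over dyadic $t\le n$.
\end{definition*}

Averaging over $t$ cells of equal probability is one example of a $t$-smoother. In general, a smoother keeps a part of the class on which no single observation out of $t$ is dominant. The two terms are the Gaussian and empirical sizes of the rest.

\subsection{Main Contributions}

\begin{itemize}
\item[(C1)] We characterize the strong approximation error. For every class with finite-dimensional span,
\begin{equation}\label{eq:main}
\frac{c\,(\sigma+\Lambda_n)}{\log^5(nk)}
\ \le\ \sigma+\rho_n\ \le\ C\log^6(2n)\,(\sigma+\Lambda_n),
\end{equation}
where $k$ is the size of the support of $P$ and $c,C>0$ are universal (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The upper bound holds on any sample space and does not depend on the dimension. No smoothness, entropy or uniform boundedness is assumed.

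\item[(C2)] For bounded finite classes, we reduce $\Lambda_n$ to a deterministic width (Theorem~\ref{thm:geometric}). If the class is invariant under a transitive group, this is the Kolmogorov width $d_t$, and the error is $1+\max_{t\le n}\sqrt t\,d_t$ up to logarithms.

\item[(C3)] We prove that the worst-case error over all distributions is the hereditary discrepancy of the class on $n$ points, up to logarithms (Theorem~\ref{thm:disc}). This gives the optimal distribution-free exponent for every bounded VC-type class.

\item[(C4)] We obtain a finite-sample identity between generalization gap and Gaussian width, with leading constant one and a remainder controlled by $\Lambda_n$ (Corollary~\ref{cor:gap}).
\end{itemize}

\subsection{Related Work}

\paragraph{Fisher width.}
\citet{Ky2026a,Ky2026b} develops Fisher width as a complexity measure for learning and recovery. Gaussian widths after removal of a subspace are the $\ell$-approximation numbers of Banach space theory \citep{Pisier1989,LiLinde1999}. Residual Fisher width adds a pointwise constraint and an empirical term to that idea.

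\paragraph{Strong approximation of empirical processes.}
\citet{KMT1975} obtained logarithmic errors for real random walks and for intervals, and \citet{Zaitsev1998} treated random vectors. The theory for general classes goes back to \citet{DudleyPhilipp1983}. Dyadic constructions give good rates under regularity conditions on the class and the distribution \citep{Massart1989,Rio1994,Koltchinskii1994,CattaneoYu2025}. Koltchinskii's bound in terms of Haar approximation is the closest precursor of our upper bound. Under uniform covering numbers $O(\varepsilon^{-v})$ alone, \citet{BerthetMason2006} obtained the normalized rate $n^{-1/(2+5v)}$, up to logarithms, at a single sample size. \citet{CCK2014} obtain faster rates when only the supremum is coupled.

\paragraph{Lower bounds and discrepancy.}
\citet{Beck1985} used the theory of irregularities of distribution to prove a polynomial lower bound for Euclidean balls under the uniform law. Theorem~\ref{thm:disc} turns this connection into an equivalence for all bounded finite classes. It uses the description of hereditary discrepancy by a factorization norm due to \citet{MNT2020}. We know of no earlier two-sided estimate of \eqref{eq:rho} for general classes.

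\paragraph{Transport bounds and Banach space methods.}
Euclidean Wasserstein bounds in the central limit theorem were proved by \citet{Zhai2018}, \citet{EMZ2020} and \citet{Bonis2020}. As in Bonis's work, our interpolation lemma combines an exchangeable pair with Gaussian smoothing. The additional ideas are to vary the summands through a sequence of smoothers, and to use one half of the sample, already made Gaussian, to smooth the other half. The lower bound borrows the polynomial method behind Pisier's logarithmic $K$-convexity estimate \citep[Chapter 2]{Pisier1989}.

\section{Residual Fisher Width}

\subsection{Setting}

The space $\X$ is standard Borel. Except in Corollary~\ref{cor:vc}, $F$ is a nonempty $L^2$-bounded set whose span $H$ is finite-dimensional. This covers finite classes, all classes on finite sample spaces, and scores of parametric models. Sup norms are essential suprema, and $\Pi_V$ is the orthogonal projection onto $V$. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$.

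\subsection{Equivalent Forms}

Define $\xi:\X\to H$ by $f(x)=\langle f,\xi(x)\rangle$. Then $\xi$ is centered and has identity covariance. Give $H$ the seminorm
\[
\|y\|_F=\sup_{f\in F}|\langle f,y\rangle|\le\sigma|y|,
\]
where $|\cdot|$ is the Euclidean norm. If $g,g_1,g_2,\ldots$ are independent standard Gaussian vectors in $H$, then
\[
w(F)=\E\|g\|_F,\qquad
\rho_n=\inf\E\max_{j\le n}\Bigl\|\sum_{i\le j}(\xi(X_i)-g_i)\Bigr\|_F .
\]
Every norm on $H$ arises in this way.

A $t$-smoother has the form $Kf(x)=\langle f,\psi(x)\rangle$, where $\psi:\X\to H$ satisfies
\begin{equation}\label{eq:psi}
\E\psi=0,\qquad C_\psi:=\E\psi\psi^\top=K^*K\preceq I,\qquad |\psi|^2\le t .
\end{equation}
We also call such a map $\psi$ a $t$-smoother. In this notation,
\begin{equation}\label{eq:lift}
\sqrt t\,r_t=\inf_\psi\Bigl\{\sqrt t\,\E\|(I-C_\psi)g\|_F
+\E\max_{J\in\D_t}\Bigl\|\sum_{i\in J}(\xi-\psi)(X_i)\Bigr\|_F\Bigr\}.
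\end{equation}

\subsection{Basic Properties}

We use five standard facts. In them, $\|\cdot\|$ is a seminorm on a Euclidean space.

\begin{itemize}
\item[(F1)] The transport distance $\W(\mu,\nu)=\inf\E\|Y-Z\|$, taken over $Y\sim\mu$ and $Z\sim\nu$, equals the supremum of $\int\Phi\,d(\mu-\nu)$ over $1$-Lipschitz $\Phi$. Two couplings with a common marginal can be glued \citep{Villani2009}.

\item[(F2)] If $Y,Z$ are centered Gaussian and $\operatorname{Cov}Y\preceq\operatorname{Cov}Z$, then $\E\|Y\|\le\E\|Z\|$. The expected maximum of $n$ copies of $\|Y\|$ is $\lesssim\sqrt{\log(2n)}\,\E\|Y\|$ \citep[Chapter 3]{LT1991}.

\item[(F3)] Let $Y_1,\ldots,Y_n$ be independent and centered. With independent signs $\epsilon_i$ and standard normals $\zeta_i$,
\begin{gather*}
\E\max_i\|Y_i\|\le\E\Bigl\|\sum\epsilon_iY_i\Bigr\|\le2\,\E\Bigl\|\sum Y_i\Bigr\|,\\
\E\Bigl\|\sum\zeta_iY_i\Bigr\|\lesssim\sqrt{\log(2n)}\ \E\Bigl\|\sum Y_i\Bigr\|
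\end{gather*}
\citep[Chapters 4 and 6]{LT1991}.

\item[(F4)] For a smooth vector-valued $U$ and independent standard Gaussian vectors $g,g'$, the Maurey--Pisier inequality states that $\E\|U(g)-\E U(g)\|\le\frac\pi2\E\|DU(g)g'\|$ \citep[Theorem 2.2]{Pisier1986}.

\item[(F5)] Independent bounded symmetric matrices satisfy $\E\Tr e^{\sum Y_i}\le\Tr\exp(\sum\log\E e^{Y_i})$ \citep[Lemma 3.5.1]{Tropp2015}.
\end{itemize}

\begin{lemma}[Comparison with subspaces]\label{lem:subspace}
Let $\ell_j(F)=\inf w((I-\Pi_V)F)$, over subspaces $V\subset H$ of dimension at most $j$. Every $t$-smoother satisfies $\ell_{2t}(F)\le2\,\E\|(I-C_\psi)g\|_F$. In particular, $\ell_{2t}(F)\le2r_t$.
\end{lemma}

\begin{proof}
Let $V$ be spanned by the eigenvectors of $C_\psi$ with eigenvalue at least $1/2$. Since $\Tr C_\psi\le t$, we have $\dim V\le2t$. Also $I-\Pi_V\preceq4(I-C_\psi)^2$, so (F2) applies.
\end{proof}

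\section{Structural Properties}

The first lemma bounds the cost of changing the summands of a sum that already contains Gaussian noise. The cost is the size of the change on a small subsample only.

Put $L=\log_2(2n)$, and fix positive integers $p\le n$ and $q\ge L^2$. Consider a Euclidean space with a seminorm satisfying $\|y\|\le\kappa|y|$. Call a system $\Psi=(\Psi_1,\ldots,\Psi_p)$ of maps from $\X$ to this space \emph{admissible} if
\[
\E\Psi_a=0,\qquad|\Psi_a|^2\le\frac Lq,\qquad
\Sigma(\Psi):=q\sum_{a\le p}\E\Psi_a\Psi_a^\top\preceq I .
\]
With independent samples $X_{a,r}$ and an independent standard Gaussian vector $g$, let $\mu(\Psi)$ be the law of
\[
\sum_{a\le p}\sum_{r\le q}\Psi_a(X_{a,r})+\bigl(2I-\Sigma(\Psi)\bigr)^{1/2}g .
\]

\begin{lemma}[Interpolation]\label{lem:interp}
If $\Psi^0$ and $\Psi^1$ are admissible and $h_a=\Psi^1_a-\Psi^0_a$, then
\[
\W\bigl(\mu(\Psi^0),\mu(\Psi^1)\bigr)
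\lesssim L^{5/2}\,\E\Bigl\|\sum_{a\le p}h_a(X_{a,1})\Bigr\|+\frac\kappa n .
\]
\end{lemma}

\begin{proof}
By convexity, $\Psi^u=(1-u)\Psi^0+u\Psi^1$ is admissible for $u\in[0,1]$. By (F1) and mollification, it suffices to bound the derivative of $\varphi(u)=\int\Phi\,d\mu(\Psi^u)$ for a $1$-Lipschitz smooth function $\Phi$ with bounded derivatives.

\medskip\noindent\textbf{Step 1: The derivative.}
Fix $u$. Since $2I-\Sigma(\Psi^u)\succeq I$, we may realize $Z\sim\mu(\Psi^u)$ as the sum of three independent terms: $\sum_{a,r}\Psi_a^u(X_{a,r})$, a standard Gaussian vector $g$, and one more Gaussian vector. Take fresh samples $X'_a$, and set
\[
\eta_a=\Psi^u_a(X_{a,1}),\quad\eta'_a=\Psi^u_a(X'_a),\quad
v_a=\eta'_a-\eta_a,\quad h'_a=h_a(X'_a).
\]
Differentiating the summands and the Gaussian covariance gives
\[
\varphi'(u)=q\sum_a\E\Bigl[\langle\nabla\Phi(Z),h_a(X_{a,1})\rangle
-\langle\nabla^2\Phi(Z)\eta'_a,h'_a\rangle\Bigr].
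\]
Write $\mathcal E(v)=\exp(\langle v,g\rangle-|v|^2/2)$. Exchange $X_{a,1}$ with $X'_a$, and then shift $g$. This gives
\[
\E\langle\nabla\Phi(Z),h_a(X_{a,1})\rangle
=\E\langle\nabla\Phi(Z+v_a),h'_a\rangle
=\E\bigl[\langle\nabla\Phi(Z),h'_a\rangle\,\mathcal E(v_a)\bigr].
\]
Integration by parts in $g$ gives
\[
\E\langle\nabla^2\Phi(Z)\eta'_a,h'_a\rangle
=\E\bigl[\langle\nabla\Phi(Z),h'_a\rangle\langle\eta'_a,g\rangle\bigr].
\]
The vector $h'_a$ is centered and independent of $(Z,\eta_a,g)$. We may therefore subtract $1-\langle\eta_a,g\rangle$ from its scalar coefficient, and we obtain
\[
\varphi'(u)=q\,\E\langle\nabla\Phi(Z),U\rangle,\qquad
U=\sum_ah'_a\bigl(\mathcal E(v_a)-1-\langle v_a,g\rangle\bigr).
\]
Hence $|\varphi'(u)|\le q\,\E\|U\|$.

\medskip\noindent\textbf{Step 2: Gaussian comparison.}
Condition on all samples, so that $\E_gU=0$. By (F4),
\[
\E_g\|U\|\le\frac\pi2\,\E_{g,g'}\Bigl\|\sum_ah'_a\,(\mathcal E(v_a)-1)\langle v_a,g'\rangle\Bigr\| .
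\]
Let $S=\|\sum_av_av_a^\top\|_\op$, which is also the norm of the Gram matrix of the $v_a$. Given $g$, the scalar coefficients above form a Gaussian vector with covariance at most $S\max_a|\mathcal E(v_a)-1|^2\,I$.

We have $|v_a|\le\varepsilon:=2\sqrt{L/q}\le2/\sqrt L$. Put $M=\max_a|\langle v_a,g\rangle|+\varepsilon^2/2$. Then $\E M^2\lesssim\varepsilon^2L$, and Jensen's inequality gives
\[
\E e^{2M}\le e^{\varepsilon^2}\bigl(2p\,e^{L^2\varepsilon^2/2}\bigr)^{2/L}\lesssim1 .
\]
Since $|\mathcal E(v_a)-1|\le Me^M$, Cauchy--Schwarz and (F2) yield
\begin{equation}\label{eq:U}
\E_g\|U\|\lesssim\varepsilon\sqrt{LS}\ \E_\zeta\Bigl\|\sum_a\zeta_ah'_a\Bigr\| .
\end{equation}

\medskip\noindent\textbf{Step 3: The Gram matrix.}
The matrices $Y_a=v_av_a^\top/\varepsilon^2$ are independent and lie between $0$ and $I$. Their total mean $\bar Y=\sum_a\E Y_a$ satisfies $\bar Y\preceq I$ and $\Tr\bar Y\le n$. Also $\log\E e^{Y_a}\preceq(e-1)\E Y_a$. By (F5),
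\[
\E\bigl(e^{S/\varepsilon^2}-1\bigr)\le\E\Tr\bigl(e^{\sum Y_a}-I\bigr)
\le\Tr\bigl(e^{(e-1)\bar Y}-I\bigr)\le5n .
\]
Thus $S\le10L\varepsilon^2$ outside an event of probability at most $n^{-13}$. On the exceptional event, use $S\le n\varepsilon^2$ and $\E_\zeta\|\sum\zeta_ah'_a\|\le\kappa n\varepsilon$. Since $q\varepsilon^2=4L$, averaging \eqref{eq:U} gives
\[
q\,\E\|U\|\lesssim L^2\,\E\Bigl\|\sum_a\zeta_ah'_a\Bigr\|+\frac\kappa n .
\]
Now apply (F3).
\end{proof}

The second lemma isolates the linear term of an expansion, in any seminorm.

\begin{lemma}[Extraction of the linear term]\label{lem:markov}
Let $Z_0,Z_1,\ldots$ belong to a complete seminormed space. Suppose that $\|Z_j\|\le B$ for $j\ge2$, and that $\|\sum_ju^jZ_j\|\le A$ for $0\le u\le1/2$. Then, for every integer $l\ge1$,
\[
\|Z_1\|\le4l^2(A+2^{-l}B).
\]
\end{lemma}

\begin{proof}
The polynomial $\sum_{j\le l}u^jZ_j$ has seminorm at most $A+2^{-l}B$ on $[0,1/2]$. Compose it with a norming functional for $Z_1$. By Markov's inequality for polynomials, the derivative of the result at $0$ is at most $4l^2$ times its maximum modulus on this interval.
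\end{proof}

\section{Approximation Bound}

\subsection{Main Theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
For every $F$ and $P$,
\[
\rho_n\lesssim\log^6(2n)\,(\sigma+\Lambda_n).
\]
\end{theorem}

\begin{proof}
We may assume $\sigma>0$. Put $L=\log_2(2n)$ and $\Delta=\sigma+\Lambda_n$. For each dyadic $t\le n$, choose a $t$-smoother $\psi_t$ for which both terms in \eqref{eq:lift} are at most $\Delta$. Set $\psi_t=0$ for $t<1$, and write $C_t=C_{\psi_t}$. Since $|\psi_1|\le1$ and $\Tr C_1^2\le1$,
\begin{equation}\label{eq:single}
\E\max_{i\le n}\|\xi(X_i)\|_F\le2\Delta,\qquad\E\|g\|_F\le2\Delta .
\end{equation}

Fix a dyadic $m\le n/2$. Give $H^m=\R^m\otimes H$ the seminorm
\[
\|y\|_*=\max_{j\le m}\Bigl\|\sum_{i\le j}y_i\Bigr\|_F\le\sigma\sqrt n\,|y| .
\]
Let $\nu$ be the law of $(\xi(X_i)+g_i)_{i\le m}$ when all terms are independent. Steps 1--3 show that, in this seminorm,
\begin{equation}\label{eq:reservoir}
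\W\bigl(\nu,\mathcal N(0,2I)\bigr)\lesssim L^{9/2}\Delta .
\end{equation}

\medskip\noindent\textbf{Step 1: Smoothing in time and space.}
For dyadic $s\le m$, let $A_s$ be the operator on $\R^m$ that averages over consecutive blocks of length $s$. Put $A_{2m}=0$ and $D_s=A_s-A_{2s}$. The $D_s$ are the Haar projections. They are mutually orthogonal, they sum to $I$, and $|D_se_i|^2\le1/s$. They also satisfy
\begin{equation}\label{eq:haar}
\|D_sy\|_*\le\max_J\Bigl\|\sum_{i\in J}y_i\Bigr\|_F ,
\end{equation}
where $J$ ranges over the blocks of length $s$. Indeed, for $s<m$, each partial sum of $D_sy$ is the difference of two adjacent block sums times a number in $[0,1/2]$. For $s=m$, it is a fraction of the total sum.

For each power of two $q$, define
\[
\Psi^{(q)}_i(x)=\sum_s(D_se_i)\otimes\psi_{s/q}(x),\qquad i\le m .
\]
Only scales $s\ge q$ contribute. So $\Psi_i^{(q)}$ depends on $i$ only through its block of length $q$. By orthogonality and \eqref{eq:psi},
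\[
|\Psi^{(q)}_i|^2\le\frac Lq,\qquad
\Sigma_q:=\sum_{i\le m}\E\Psi_i^{(q)}\Psi_i^{(q)\top}=\sum_sD_s\otimes C_{s/q}\preceq I .
\]
Let $\mu_q$ be the law of $\sum_i\Psi_i^{(q)}(X_i)+(2I-\Sigma_q)^{1/2}\mathbf g$, where $\mathbf g=(g_i)_{i\le m}$ is independent of the sample. For $q>m$, we have $\mu_q=\mathcal N(0,2I)$.

\medskip\noindent\textbf{Step 2: The initial replacement.}
Let $q_0$ be the least power of two with $q_0\ge L^2$. Couple $\nu$ and $\mu_{q_0}$ through the same sample and the same $\mathbf g$.

The empirical parts differ by $\sum_sD_sy^s$, where $y^s_i=(\xi-\psi_{s/q_0})(X_i)$. If $s\ge q_0$, split each block of length $s$ into $q_0$ blocks of length $s/q_0$. If $s<q_0$, use \eqref{eq:single}. In both cases, \eqref{eq:haar} gives $\E\|D_sy^s\|_*\le2q_0\Delta$.

The Gaussian parts differ by a vector with covariance
\[
\bigl((2I-\Sigma_{q_0})^{1/2}-I\bigr)^2\preceq(I-\Sigma_{q_0})^2 .
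\]
By (F2), \eqref{eq:haar} and \eqref{eq:single}, its expected seminorm is at most
\[
\E\|(I-\Sigma_{q_0})\mathbf g\|_*
\lesssim\sum_s\sqrt{Ls}\ \E\|(I-C_{s/q_0})g\|_F
\lesssim L^{3/2}\sqrt{q_0}\,\Delta .
\]
Therefore $\W(\nu,\mu_{q_0})\lesssim L^3\Delta$.

\medskip\noindent\textbf{Step 3: Lowering the resolution.}
Let $q_0\le q\le m$. Group the indices into $p=m/q$ blocks of length $q$. Both $\Psi^{(q)}$ and $\Psi^{(2q)}$ are constant on these groups and form admissible systems. Choose one index $i_a$ from each group. The subsample sum in Lemma~\ref{lem:interp} is then
\[
\sum_{s\ge q}D_s\Bigl(\sum_ae_{i_a}\otimes(\psi_{s/(2q)}-\psi_{s/q})(X_{i_a})\Bigr).
\]
A block of length $s$ contains exactly $t=s/q$ chosen indices. If $t\ge2$, write
\[
\psi_{t/2}-\psi_t=(\xi-\psi_t)-(\xi-\psi_{t/2}).
\]
By \eqref{eq:haar}, scale $s$ then contributes at most $\Delta+2\Delta$ in expectation. If $t=1$, it contributes at most $\sigma$. There are at most $L$ scales, so Lemma~\ref{lem:interp} gives
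\[
\W(\mu_q,\mu_{2q})\lesssim L^{7/2}\Delta .
\]
Summing over at most $L$ values of $q$ and adding Step 2 proves \eqref{eq:reservoir}.

\medskip\noindent\textbf{Step 4: Doubling.}
Consider the pair sums $(\xi(X_{2i-1})+\xi(X_{2i}))_{i\le m}$. Couple the even terms with a Gaussian sequence, independently of the odd terms. This shows that the law of the pair sums is within $\rho_m$ of $\nu$. By \eqref{eq:reservoir}, it is within $\rho_m+CL^{9/2}\Delta$ of the law of $(g_{2i-1}+g_{2i})_{i\le m}$.

By gluing, a coupling of the pair sums extends to the full sequences. The error at an odd time exceeds the error at the preceding even time by at most $\max_i\|\xi(X_i)\|_F+\max_i\|g_i\|_F$. This has mean $\lesssim\sqrt L\,\Delta$, by \eqref{eq:single} and (F2). Hence
\[
\rho_{2m}\le\rho_m+C'L^{9/2}\Delta .
\]
Since $\rho_1\le4\Delta$, iteration gives $\rho_n\lesssim L^{11/2}\Delta$.
\end{proof}

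\subsection{Tightness for Every Class}\label{sec:tight}

In this subsection, $P$ is supported on $k$ points and $L=\lceil\log_2(2nk)\rceil$. In particular, $\dim H\le k$. We show that a good coupling produces a good smoother, namely the conditional mean of the Gaussian sum given one observation.

\begin{lemma}[From couplings to smoothers]\label{lem:extract}
Let $mp\le n$. Suppose that independent samples $(X_{b,i})_{b\le p,\,i\le m}$ are coupled with independent standard Gaussian vectors $(g_b)_{b\le p}$ so that
\[
U_b=\sum_{i\le m}\xi(X_{b,i})-\sqrt m\,g_b
\qquad\text{satisfies}\qquad\E\max_b\|U_b\|_F\le\rho .
\]
Then there is a $32mL$-smoother $\psi$ with
\begin{align}
\E\max_b\Bigl\|\sum_{i\le m}(\xi-\psi)(X_{b,i})\Bigr\|_F&\lesssim L^2(\rho+\sigma),\label{eq:emp}\\
\sqrt m\,\E\|(I-C_\psi)g\|_F&\lesssim L^4(\rho+\sigma).\label{eq:gau}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Step 1: The conditional mean.}
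Permute the blocks at random, together with their Gaussian vectors, and permute the observations inside each block at random. This preserves the hypotheses. Afterwards,
\[
\psi(x)=\sqrt m\,\E[g_b\mid X_{b,i}=x]
\]
does not depend on $(b,i)$. This map is centered. For $v\in H$, the variable $m^{-1/2}\sum_i\langle v,\psi(X_{b,i})\rangle$ is the orthogonal projection of $\langle v,g_b\rangle$ onto additive functions of block $b$. Thus $C_\psi\preceq I$.

For a unit vector $v$, Jensen's inequality gives
\[
\exp\bigl(\lambda\,\E[\langle v,g_b\rangle\mid X_{b,i}=x]\bigr)\le e^{\lambda^2/2}/P(x).
\]
Optimizing in $\lambda$ and $v$, we find
\begin{equation}\label{eq:level}
|\psi(x)|^2\le2m\log(1/P(x)).
\end{equation}
We first prove \eqref{eq:emp} and \eqref{eq:gau} for this $\psi$, and then truncate it.

\medskip\noindent\textbf{Step 2: The empirical residual.}
Give $H^p$ the seminorm $\max_b\|y_b\|_F$, and measure random vectors in $L^1$. Let $\sum_jZ_j$ be the Hoeffding decomposition, by degree, of the conditional expectation of $U=(U_b)$ given the whole sample.

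Resample each observation independently with probability $1-u$, and average. This is an $L^1$ contraction, and it multiplies $Z_j$ by $u^j$. So $\sum_ju^jZ_j$ has $L^1$ seminorm at most $\rho$. For $j\ge2$, only the Gaussian part of $U$ contributes to $Z_j$. By orthogonality, $Z_j$ then has $L^1$ seminorm at most $\sigma\sqrt{nk}$. Lemma~\ref{lem:markov} with $l=L$ yields
\[
\E\|Z_1\|\lesssim L^2(\rho+\sigma).
\]

Now $Z_1=\sum_bY_b$, where the vectors $Y_b=\sum_i\E[U\mid X_{b,i}]\in H^p$ are independent and centered. The $b$th coordinate of $Y_b$ is $\sum_i(\xi-\psi)(X_{b,i})$. Take $\sum_b\epsilon_bY_b$, multiply its $b$th coordinate by $\epsilon_b$ for every $b$, and average over the signs. Exactly these diagonal coordinates remain. By Jensen's inequality and (F3), the left side of \eqref{eq:emp} is at most $2\,\E\|Z_1\|$.

\medskip\noindent\textbf{Step 3: The Gaussian residual.}
Put $V=\sum_i\psi(X_{1,i})-\sqrt m\,g_1$. By Step 2, $\E\|V\|_F\lesssim L^2(\rho+\sigma)$. The definition of $\psi$ gives
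\[
\E Vg_1^\top=\sqrt m\,(C_\psi-I).
\]
Hence the degree-one term in the Hermite expansion of $\E[V\mid g_1]$ is $\sqrt m\,(C_\psi-I)g_1$. Each higher term has $L^1$ seminorm at most $\sigma\sqrt{m\Tr C_\psi}\le\sigma\sqrt{nk}$. The Mehler operator with parameter $u$ is an $L^1$ contraction and multiplies degree $j$ by $u^j$. A second application of Lemma~\ref{lem:markov} proves \eqref{eq:gau}.

\medskip\noindent\textbf{Step 4: Rare points.}
Let $A=\{x:P(x)\le(nk)^{-4}\}$ and $\psi'=\psi\one_{A^c}-\E[\psi\one_{A^c}]$. Then $C_{\psi'}\preceq C_\psi$, and \eqref{eq:level} gives $|\psi'|^2\le32mL$. Since $z\log(1/z)\le\sqrt z$ on $(0,1]$, it also gives
\[
\E|\psi|^2\one_A\le2/n,\qquad\E|\psi|\one_A\le2/n^2 .
\]
Therefore $\E|\psi-\psi'|\le4/n^2$ and $\Tr(C_\psi-C_{\psi'})\le4/n$. Replacing $\psi$ by $\psi'$ changes the left sides of \eqref{eq:emp} and \eqref{eq:gau} by at most $4\sigma$.
\end{proof}

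\begin{theorem}[Matching lower bound]\label{thm:lower}
If $P$ is supported on $k$ points, then for every $F$,
\[
\Lambda_n\lesssim\log^5(nk)\,(\sigma+\rho_n).
\]
\end{theorem}

\begin{proof}
A block sum is a difference of two partial sums. So, for every dyadic $m\le n$, Lemma~\ref{lem:extract} applies with $p=n/m$ and any $\rho>2\rho_n$. Let $t_0$ be the least power of two with $t_0\ge32L$.

If $t_0\le t\le n$, take $m=t/t_0$. The resulting map is a $t$-smoother, and each interval of $\D_t$ consists of $t_0$ blocks. By \eqref{eq:lift},
\[
\sqrt t\,r_t\lesssim\bigl(t_0L^2+\sqrt{t_0}\,L^4\bigr)(\sigma+\rho_n)\lesssim L^5(\sigma+\rho_n).
\]

If $t<t_0$, use the lemma with $m=1$. It gives $\E\max_{i\le n}\|\xi(X_i)\|_F\lesssim L^2(\sigma+\rho_n)$. Also $w(F)\le\E\|\xi\|_F+\rho_n$. The zero smoother now gives $\sqrt t\,r_t\lesssim L^3(\sigma+\rho_n)$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} prove \eqref{eq:main}.

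\begin{remark}[A single sample size]
Let $\rho_n^{\rm end}$ be the optimal error in \eqref{eq:rho} when only $j=n$ is considered. Lemma~\ref{lem:extract} with $p=1$ and Lemma~\ref{lem:subspace} give
\[
\sqrt n\,\ell_{64nL}(F)\lesssim L^4(\sigma+\rho_n^{\rm end}).
\]
\end{remark}

\begin{remark}[Scope of the lower bound]\label{rem:scope}
Some restriction on the sample space is necessary. Let $\xi$ be standard Gaussian in dimension $4n$, with the Euclidean norm. Then $\rho_n=0$ and $\sigma=1$, while Lemma~\ref{lem:subspace} gives $\Lambda_n\gtrsim n$.
\end{remark}

\subsection{Fisher Width and Generalization}

Let $R(\theta)$ and $\widehat R_n(\theta)$ be the population and empirical risks of a loss $\ell(\theta;x)$, for $\theta\in T$. Take $F=\{\ell(\theta;\cdot)-R(\theta):\theta\in T\}$.

\begin{corollary}[Finite-sample sharpness]\label{cor:gap}
We have
\[
\Bigl|\,\E\sup_{\theta\in T}|\widehat R_n(\theta)-R(\theta)|-\frac{w(F)}{\sqrt n}\Bigr|
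\le\frac{\rho_n}n\lesssim\frac{\log^6(2n)\,(\sigma+\Lambda_n)}n .
\]
If $\operatorname{Var}(\ell(\theta;X)-\ell(\theta';X))\ge a^2(\theta-\theta')^\top G(\theta-\theta')$ on $T$ for some $a>0$, then $w(F)\ge a\,w_G(T)$.
\end{corollary}

\begin{proof}
The first claim is the triangle inequality followed by Theorem~\ref{thm:upper}. The second is the Sudakov--Fernique inequality.
\end{proof}

\begin{example}[Euclidean balls]
Let $F=\{\langle v,s\rangle:|v|\le1\}$, where the Fisher matrix has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Put $\tau_r=\sum_{j\ge r}\lambda_j$. Suppose that the standardized principal components of $s$ are bounded by $M$. Then
\[
\max_{r\le n}\sqrt{r\tau_r}\ \lesssim\ \sigma+\Lambda_n\ \lesssim\
M^2\sqrt{\log(2n)}\,\max_{r\le n}\sqrt{r\tau_r}.
\]
For the upper bound, project onto the first $r=\lfloor t/M^2\rfloor$ components. The residual score has squared length at most $M^2\tau_{r+1}$, and the bounded differences inequality controls its block sums. For the lower bound, use $\ell_{2t}(F)\gtrsim\sqrt{\tau_{2t+1}}$, Lemma~\ref{lem:subspace} and $\tau_1\le2\sigma^2+\tau_3$. Thus the trace of the Fisher matrix determines the width, and its tail sums determine the coupling error.
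\end{example}

\section{Geometric Formulas for Bounded Classes}\label{sec:geometric}

The proofs for this section are in Appendix~\ref{app:proofs}.

\subsection{A Fixed Distribution}

Call a subspace $V\subset L_0^2(P)$ \emph{$t$-regular} if $\|v\|_\infty\le\sqrt t\,\|v\|_2$ for all $v\in V$. Equivalently, an orthonormal basis satisfies $\sum_jv_j(x)^2\le t$. In particular, $\dim V\le t$. Define
\[
b_t=\inf_{V\ t\text{-regular}}\ \max_{f\in F}
\Bigl(\sqrt t\,\|f-\Pi_Vf\|_2+\|f-\Pi_Vf\|_\infty\Bigr),
\]
and let $B_n$ be the maximum of $b_t$ over dyadic $t\le n$.

\begin{theorem}[Deterministic formula]\label{thm:geometric}
If $F$ consists of $N$ centered functions bounded by $1$, then
\[
1+B_n\lesssim1+\Lambda_n\lesssim\log(nN)\,(1+B_n).
\]
Consequently, $1+\rho_n$ and $1+B_n$ agree up to a factor $C\log^C(nkN)$.
\end{theorem}

Symmetry makes the regularity constraint automatic. Recall the Kolmogorov width
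\[
d_t(F,P)=\inf_{\dim V\le t}\ \sup_{f\in F}\|f-\Pi_Vf\|_{L^2(P)} .
\]

\begin{corollary}[Invariant classes]\label{cor:inv}
In Theorem~\ref{thm:geometric}, suppose that $P$ is uniform on $k$ points and that $F$ is invariant under a transitive group of permutations. Then $1+\rho_n$ and $1+\max_{t\le n}\sqrt t\,d_t(F,P)$ agree up to a factor $C\log^C(nkN)$.
\end{corollary}

\subsection{The Worst Distribution}

We now fix a class of measurable functions and let $P$ vary. The symbol $\rho_n(F,P)$ refers to the class centered under $P$. The hereditary discrepancy of $F$ on $n$ points is
\[
h_n(F)=\sup_{S\subset\X,\ |S|\le n}\ \min_{\epsilon\in\{-1,1\}^S}\ \sup_{f\in F}
\Bigl|\sum_{x\in S}\epsilon_xf(x)\Bigr| .
\]

\begin{theorem}[Strong approximation and discrepancy]\label{thm:disc}
Let $F$ consist of $N$ measurable functions bounded by $1$. The three quantities
\[
1+\sup_P\rho_n(F,P),\qquad
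1+\max_{t\le n}\sup_P\sqrt t\,d_t(F,P),\qquad
1+h_n(F)
\]
agree up to a factor $C\log^C(nN)$, with $C$ universal.
\end{theorem}

Here the size of the sample space plays no role. The theorem extends to infinite classes of VC type, with $\rho_n$ still defined by \eqref{eq:rho}.

\begin{corollary}[VC-type classes]\label{cor:vc}
Let $F$ be a countable class of measurable functions bounded by $1$. Suppose that its $L^2(Q)$ covering numbers are at most $(A/\varepsilon)^v$ for all $Q$ and all $0<\varepsilon\le1$, where $A\ge e$ and $v\ge2$. Then $1+\sup_P\rho_n(F,P)$ and $1+h_n(F)$ agree up to a factor $C_{A,v}\log^C(2n)$, and
\[
\sup_P\rho_n(F,P)\le C_{A,v}\,n^{1/2-1/v}\log^C(2n).
\]
\end{corollary}

\begin{example}[Half-spaces and balls]
For half-spaces in $\R^d$, and also for Euclidean balls, $h_n$ has order $n^{1/2-1/(2d)}$ up to logarithms \citep[Chapters 5 and 6]{Matousek1999}. Take rational parameters to make these classes countable. The same order then bounds the coupling error under every distribution, and is attained in the worst case. Half-spaces satisfy the covering condition with $v=2d$, so the exponent in Corollary~\ref{cor:vc} is sharp for these values of $v$.
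\end{example}

\section{Discussion}

\subsection{Approximation Depends on Residual Geometry}

Fisher width gives the size of the fluctuations of a class. Residual Fisher width gives their distance from Gaussian fluctuations. A block of $t$ observations can imitate the Gaussian process on what a $t$-smoother retains. Lemma~\ref{lem:extract} shows that, up to logarithms, no coupling does better.

Covering numbers control this residual only from above, because a net spans a subspace. Theorem~\ref{thm:disc} shows that the distribution-free rate is determined by linear approximation, or equivalently by discrepancy.

\subsection{Limitations and Future Directions}

\textbf{Logarithmic factors.}
We have not optimized the powers of the logarithms. The results identify polynomial rates, but do not recover the sharp logarithmic orders of the one-dimensional theory.

\textbf{Large sample spaces.}
The lower bound for a fixed distribution identifies the exponent only when $\log k=n^{o(1)}$. In larger spaces a single observation can already be nearly Gaussian, as in Remark~\ref{rem:scope}. A formula that accounts for this effect remains open.

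\textbf{Tail bounds.}
Our couplings are controlled in expectation. We do not prove exponential tail bounds.

\begin{appendices}

\section{Proofs for Section~\ref{sec:geometric}}\label{app:proofs}

Suppose that a $t$-smoother is the restriction to $H$ of a self-adjoint contraction $K$ of $L_0^2(P)$. The Gaussian residual of $f$ is then $\Pi_H(I-K^2)f$, which has norm at most $2\|f-Kf\|_2$. For a class of $N$ functions, Bernstein's inequality and a union bound therefore give
\begin{equation}\label{eq:bern}
\sqrt t\,r_t\lesssim\log(nN)\max_{f\in F}\bigl(\sqrt t\,\|f-Kf\|_2+\|f-Kf\|_\infty\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:geometric}]
The second inequality is \eqref{eq:bern} with $K=\Pi_V$. For the first, note that $b_t\lesssim1$ when $t<8$. So it suffices to prove $b_{8t}\lesssim\delta:=1+\sqrt t\,r_t$ for dyadic $t\le n$. Choose a $t$-smoother $K$ for which both terms in \eqref{eq:lift} are at most $\delta$.

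\medskip\noindent\textbf{Step 1: Removing large residuals.}
Let $Y=\max_f|f-Kf|$. The array of block sums is a sum of $n$ independent centered vectors, so (F3) gives $\E\max_{i\le n}Y(X_i)\le2\delta$. Put $A=\{Y>4\delta\}$. With probability at least $1/2$, no sample point lies in $A$. Hence $nP(A)\le1$. The events on which exactly one sample point lies in $A$ give $\frac n2\E Y\one_A\le2\delta$. Since $|Kf|\le1+Y$,
\[
\E|Kf|\one_A\le5\delta/n\qquad(f\in F).
\]

Define the $4t$-smoother $K_1f=(Kf)\one_{A^c}+\E[(Kf)\one_A]$. Fix $f\in F$ and put $e=f-K_1f$. Then $\|e\|_\infty\le9\delta$, and $S=\sum_{i\le t}e(X_i)$ satisfies $\E|S|\le11\delta$. Let $z=\sqrt t\,\|e\|_2$. If $z\ge9\delta$, then $\E S^4\le4z^4$, and H\"older's inequality gives $\E|S|\ge z/2$. In either case, $z\le22\delta$.

Let $C=K_1^*K_1$. For $h\in H$,
\[
\langle(K^*K-C)f,h\rangle
=\E[(Kf)(Kh)\one_A]+\E[(Kf)\one_A]\,\E[(Kh)\one_A]
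\le\frac{10\delta}{\sqrt t}\|h\|_2 .
\]
The Gaussian term in \eqref{eq:lift} gives $\sqrt t\,\|(I-K^*K)f\|_2\lesssim\delta$. Thus $\sqrt t\,\|(I-C)f\|_2\lesssim\delta$.

\medskip\noindent\textbf{Step 2: Passing to a subspace.}
Let $E$ be the spectral subspace of $C$ for eigenvalues at least $1/2$, and put $V=K_1E$. Since $\|K_1h\|_2^2\ge\|h\|_2^2/2$ on $E$, the space $V$ is $8t$-regular. With $C$ inverted on $E$,
\[
\Pi_Vf=K_1C^{-1}\Pi_EK_1^*f=K_1f+K_1h,\qquad
h=C^{-1}\Pi_EK_1^*e-(I-\Pi_E)f .
\]
Here $\|h\|_2\le2\|e\|_2+2\|(I-C)f\|_2\lesssim\delta/\sqrt t$. So $f-\Pi_Vf=e-K_1h$ has $L^2$ norm $\lesssim\delta/\sqrt t$ and sup norm $\lesssim\delta$.
\end{proof}

The next two proofs use a rounding observation. If $0\preceq M\preceq I$ and $\Tr M\le s$, then the spectral subspace $V$ of $M$ for eigenvalues at least $1/2$ satisfies
\begin{equation}\label{eq:round}
\dim V\le2s,\qquad\|f-\Pi_Vf\|_2^2\le2\langle f,(I-M)f\rangle .
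\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:inv}]
Put $\omega=1+\max_{t\le n}\sqrt t\,d_t$. Since $b_t\ge\sqrt t\,d_t$ and $d_t$ is nonincreasing, $\omega\lesssim1+B_n$.

Conversely, take a subspace of $H$ that attains $d_s$, and average its projection over the group. By \eqref{eq:round}, some invariant subspace of dimension at most $2s$ approximates $F$ within $\sqrt2\,d_s$. Adding these subspaces over dyadic scales gives nested invariant spaces $V_s$ with $\dim V_s\le4s$.

By transitivity, $\sum_jv_j(x)^2$ is constant for an orthonormal basis of $V_s$. So $V_s$ is $4s$-regular. With $V_{1/2}=\{0\}$, it follows that
\[
\|\Pi_{V_s}f-\Pi_{V_{s/2}}f\|_\infty\le2\sqrt s\,\|f-\Pi_{V_{s/2}}f\|_2\lesssim\omega .
\]
Summing over scales gives $b_{4s}\lesssim\omega\log(2n)$. Now apply Theorem~\ref{thm:geometric}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
For a finite set $S$, let $\gamma_2(F|_S)$ be the least value of $\max_f|\alpha_f|$ over Euclidean factorizations $f(x)=\langle\alpha_f,\beta_x\rangle$ with $|\beta_x|\le1$ for $x\in S$. Put $\gamma=\sup_{|S|\le n}\gamma_2(F|_S)$. We use two facts stated in \citet{MNT2020}. First,
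\[
\frac{\gamma}{\log(2N)}\lesssim h_n(F)\lesssim\sqrt{\log(2N)}\,\gamma .
\]
Second, $\gamma_2(F|_S)$ is the maximum of $\sum_j\sqrt{\lambda_j(\pi,Q)}$ over distributions $\pi$ on $F$ and $Q$ on $S$. Here $\lambda_j(\pi,Q)$ are the eigenvalues of $\sum_f\pi_f\,f\otimes f$ on $L^2(Q)$, in decreasing order.

Let $\rho$ and $\omega$ denote the first two quantities in the theorem, and let $L=\log_2(2n)$. We bound $\rho$ by $\omega$, then $\omega$ by $1+\gamma$, and then $\gamma$ by $\rho$.

\medskip\noindent\textbf{Step 1: From widths to couplings.}
Fix a distribution $Q$. For dyadic $s\le n$, there are nested spaces $V_s\subset L^2(Q)$ with $\dim V_s\le2s$ that approximate $F$ within $\omega/\sqrt s$. Put $V_{1/2}=\{0\}$. Take orthonormal bases $(v_{s,j})_j$ of $V_s\ominus V_{s/2}$, and set
\[
\beta(x)=\bigl(s^{-1/2}v_{s,j}(x)\bigr)_{s,j},\qquad
\alpha_f=\bigl(s^{1/2}\langle f,v_{s,j}\rangle\bigr)_{s,j}.
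\]
Then
\[
|\alpha_f|^2\le2L\omega^2,\qquad\E_Q|\beta|^2\le2L,\qquad
\|f-\langle\alpha_f,\beta\rangle\|_{L^2(Q)}\le\omega/\sqrt n .
\]
In particular, $|\beta|^2\le4L$ on a set of $Q$-measure at least $1/2$.

Apply this with $Q=P$, then with $P$ conditioned on the complement of that set, and so on. After at most $\log_2n$ rounds, the uncovered set has mass at most $1/n$. Restrict each $\beta$ to its own set, take direct sums, center under $P$, and rescale. The squared errors add up to at most $(2\omega^2+1)/n$. We obtain a centered map $\beta$ with $|\beta|\le1$ and
\[
f-\E f=\langle\alpha_f,\beta\rangle+e_f,\qquad
|\alpha_f|+\|e_f\|_\infty+\sqrt n\,\|e_f\|_2\lesssim L^{3/2}\omega .
\]

Define $B\alpha=\langle\alpha,\beta\rangle$, so that $\|B\alpha\|_\infty\le|\alpha|$. Put $K=B(B^*B+t^{-1}I)^{-1}B^*$. This is a self-adjoint contraction. It is a $t$-smoother because $\|(B^*B+t^{-1}I)^{-1}B^*\|_\op\le\sqrt t/2$. The function
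\[
(I-K)B\alpha=B(tB^*B+I)^{-1}\alpha
\]
has sup norm at most $|\alpha|$ and $L^2$ norm at most $|\alpha|/\sqrt t$. The function $(I-K)e_f$ has sup norm at most $\|e_f\|_\infty+\sqrt t\,\|e_f\|_2$ and $L^2$ norm at most $\|e_f\|_2$. By \eqref{eq:bern} and Theorem~\ref{thm:upper},
\[
\rho\lesssim L^{15/2}\log(nN)\,\omega .
\]

\medskip\noindent\textbf{Step 2: From factorizations to widths.}
Fix $Q$, $\pi$ and $t\le n$, and put $y(x)=(\sqrt{\pi_f}\,f(x))_f$. For any points $x_1,\ldots,x_t$, we can write $y(x_i)=A\beta_i$ with $|\beta_i|\le1$ and $\|A\|_{\rm HS}\le\gamma$. Set
\[
M=I+\sum_j\beta_j\beta_j^\top,\qquad z_i=(M-\beta_i\beta_i^\top)^{-1}\beta_i .
\]
Then $\beta_i-z_i$ lies in the span of the other $\beta_j$. The Sherman--Morrison formula gives $z_i=c_iM^{-1}\beta_i$ with $1\le c_i\le2$. Hence $\sum_iz_iz_i^\top\preceq4M^{-1}(M-I)M^{-1}\preceq I$, and
\[
\sum_{i\le t}\operatorname{dist}^2\bigl(y(x_i),\operatorname{span}\{y(x_j):j\ne i\}\bigr)
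\le\sum_i|Az_i|^2\le\gamma^2 .
\]

Now draw the points independently from $Q$. The matrix $\E yy^\top$ has the nonzero eigenvalues $\lambda_j(\pi,Q)$, and each span has dimension less than $t$. So each term on the left has mean at least $\sum_{j\ge t}\lambda_j(\pi,Q)$. This tail sum is therefore at most $\gamma^2/t$, for every $\pi$.

By the minimax theorem, there is one operator $0\preceq M'\preceq I$ on the span of $F$ in $L^2(Q)$ with $\Tr M'\le t$ and $\max_f\langle f,(I-M')f\rangle\le\gamma^2/t$. By \eqref{eq:round}, $d_{2t}(F,Q)^2\le2\gamma^2/t$. Thus $\omega\lesssim1+\gamma$.

\medskip\noindent\textbf{Step 3: From couplings to factorizations.}
Let $Q$ be supported on at most $n$ points. Apply Theorems~\ref{thm:lower} and~\ref{thm:geometric} to the centered class divided by $2$, and add the constants to the approximating subspace. This gives $d_{t+1}(F,Q)\lesssim L^5\rho/\sqrt t$ for dyadic $t\le n$. For every $\pi$,
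\[
t\,\lambda_{2t+1}\le\sum_{j>t+1}\lambda_j\le d_{t+1}(F,Q)^2 .
\]
Since $\lambda_1\le1$, it follows that $\sqrt{\lambda_j}\lesssim L^5\rho/j$ for all $j$. At most $n$ eigenvalues are nonzero, so $\gamma\lesssim L^6\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vc}]
Fix $P$, and choose a $1/n$-net $F_0\subset F$ in $L^2(P)$ with at most $(2An)^v$ elements. Consider the differences between functions and their nearest net points. They are bounded by $2$, have $L^2(P)$ norm at most $1/n$, and have uniform covering numbers at most $(2A/\varepsilon)^{2v}$.

For a uniformly bounded VC-type class with $L^2$ radius at most $u\le1/2$, the expected supremum of the centered sum of $n$ observations is at most
\[
C_{A,v}\bigl(u\sqrt{n\log(1/u)}+\log(1/u)\bigr)
\]
\citep[Corollary 5.1]{CCK2014}. Dudley's entropy integral gives the same bound for the Gaussian sum. Symmetrization and L\'evy's inequality extend both bounds to the maximum over $j\le n$. A coupling for $F_0$ extends to $F$ by gluing, so
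\[
\rho_n(F,P)\le\rho_n(F_0,P)+C_{A,v}\log(2n).
\]
We have $h_n(F_0)\le h_n(F)$. The span of a net also shows that $d_t(F_0,Q)\le At^{-1/v}$ for every $Q$. Both upper bounds now follow from Theorem~\ref{thm:disc}.

For the lower bound, fix $S$ with $|S|\le n$. Take a $1/n$-net $F_0\subset F$, of the same maximal size, for the uniform distribution on $S$. Replacing $F$ by $F_0$ changes the discrepancy on $S$ by at most $1$. Apply Theorem~\ref{thm:disc} to $F_0$, and use $\rho_n(F_0,P)\le\rho_n(F,P)$.
\end{proof}

\end{appendices}

\end{document}
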